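# Sharp limits of the singular Riemannian approach to Deep Neural Networks. Dimension of the quotient and level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network pulls the metric of its output manifold back to a pseudodistance on its inputs. Benfenati and Marta proposed to study the network through the resulting Kolmogorov quotient, which they describe as a manifold of at most the output dimension, whose points are the connected components of the level sets. We determine how much regularity this picture requires in the presence of critical points. For $d\ge m\ge2$ and $k\ge2$, the largest topological dimension of the quotient of a $\mathcal C^k$ network with $d$ inputs and $m$ outputs is exactly $\max\{m,\ m-2+\lceil (d-m)/k\rceil\}$. It is attained by a finite feedforward network with full rank weights and increasing activation functions. We also prove that the connected components of the level sets are always contained in equivalence classes if and only if $k\ge d$. Below this threshold, one connected level set can become a cube of any dimension smaller than $d/k$.

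**Highlights**

- The quotient of a network can have larger dimension than its output manifold
- The largest possible dimension is computed for every order of differentiability
- For $k\ge2$ the output dimension is an upper bound exactly when $d\le m+2k$
- A connected level set can split into a cube of equivalence classes

**Keywords:** Neural Networks, Degenerate metrics, Topological dimension, Morse–Sard theorem

## 1. Introduction

The Euclidean distance between two inputs says little about how a neural network treats them. A more informative geometry is obtained by measuring displacements at the output and transporting the result backwards through the layers [4]. Benfenati and Marta [1] developed this idea for sequences of smooth embeddings and submersions

$$M_0\xrightarrow{\ \Lambda_1\ }M_1\xrightarrow{\ \Lambda_2\ }\cdots\xrightarrow{\ \Lambda_\nu\ }M_\nu ,\tag{1}$$

where $M_\nu$ is Riemannian. The pullback of its metric through $\mathcal N=\Lambda_\nu\circ\dots\circ\Lambda_1$ defines a pseudodistance $\delta$ on $M_0$. Identifying points at pseudodistance zero gives a metric space $Z$. Two statements are central in [1]: $Z$ is a manifold with the dimension of $\mathcal N(M_0)$ (Proposition 6), and its points are the connected components of the level sets (Section 5.1). They underlie the algorithms of [2], and in [3] the theory is extended to $\mathcal C^1$ submersions.

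The arguments of [1] treat $\mathcal N$ as a submersion. Its hypotheses, however, allow a widening layer followed by a narrowing one, and hence critical points. Elementary examples then show that $Z$ may branch. One may still expect two weaker statements to survive: $Z$ should have no more dimensions than the output, and a connected level set should lie in one class. We find the exact range of validity of both.

Let $d=\dim M_0$ and $m=\dim M_\nu$, with $d\ge m\ge2$, and let the layers be of class $\mathcal C^k$. Our main result is that the largest possible topological dimension of $Z$ is

$$\Delta(d,m,k)=\begin{cases}\max\{m,\ d-1\}, & k=1,\\[3pt] \max\Big\{m,\ m-2+\Big\lceil \dfrac{d-m}{k}\Big\rceil\Big\}, & k\ge2.\end{cases}\tag{2}$$

For $k\ge2$ the first statement therefore holds exactly when $k\ge(d-m)/2$, about half the regularity required by Sard's theorem. With the dimensions of MNIST, $d=784$ and $m=10$, a feedforward $\mathcal C^2$ network can have a quotient of dimension $395$, and $387$ derivatives are needed to guarantee dimension at most $10$. We also show that the largest dimension of the image in $Z$ of a single level set is $\lceil d/k\rceil-1$, and that the second statement holds exactly when $k\ge d$.

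Quotients of this kind are well known in metric geometry. For a scalar Lipschitz function on a cube the quotient is a tree, by work of Wenger and Young [7] and of Esmayli and Hajłasz [8], which is why we take $m\ge2$. Petrunin and Stadler [6] compare it with the space of components of the level sets. The closest earlier example, suggested by Burago, is [5, Example 4.2]: a length preserving function with a connected level set of arbitrarily large dimension. Its domain is built from an infinite graph and pseudo-arcs, and no differentiability is involved. Our examples are $\mathcal C^k$ maps on Euclidean spaces, in the optimal dimensions. They use the Cantor set codings behind the counterexamples to Sard's theorem [9, 10, 11]. In those counterexamples the extra dimensions are visible in the target, whereas here the target has no room for them. Our upper bounds start from a lemma of Morse [12], used in a similar way for the Mather quotient by Fathi, Figalli and Rifford [13].

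Section 2 collects the classical tools and Section 3 fixes the class of networks. Section 4 proves the upper bounds. Section 5 builds networks attaining them, with one geometric construction deferred to Appendix A.

**Notations.** $I=[0,1]$ and $k\ge1$ is an integer. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\dim$ for the topological dimension and $\mathcal H^a$ for the $a$-dimensional Hausdorff measure. Curves are piecewise $\mathcal C^1$, and smooth means $\mathcal C^\infty$. A continuum is a compact connected set. A map $u$ is $s$-Hölder if $|u(x)-u(y)|\le C|x-y|^s$, where $s>1$ is allowed. The constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Basic notions in dimension theory

We need the following facts, which can be found in [14].

**Proposition 1.** *For separable metric spaces:*

1. *Dimension is a topological invariant, monotone under inclusion, and $\dim I^j=j$. A nonempty compact space has dimension $0$ if and only if all its continua are points.*
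2. *A countable union of closed sets of dimension at most $j$ has dimension at most $j$.*
3. *If $Y$ is compact and $\phi:Y\to Y'$ is continuous with fibers of dimension at most $j$, then $\dim Y\le\dim Y'+j$.*
4. *If $\mathcal H^a(Y)=0$ with $a>0$, then $\dim Y\le\lceil a\rceil-1$.*

**Definition 1.** A metric space has *Nagata dimension at most one* if there is $c_0$ with the following property. For every $r>0$, the space is covered by two families of sets of diameter at most $c_0r$, and points in distinct members of the same family are more than $r$ apart.

This property is preserved by bi-Lipschitz maps and by finite unions [15, Lemma 2.1, Propositions 2.5 and 2.7].

### 2.2. Differentiable functions near a given set

**Lemma 1** (Morse [12]; see [16, Chapter II, §3]). *Let $A\subset\mathbb R^p$ and let $l\ge0$ be an integer. Up to a countable set, $A$ is a countable union of sets $A_i\subset\varphi_i(B_i)$, where $\varphi_i$ is a $\mathcal C^1$ embedding of a closed ball $B_i$ of dimension at most $p$, with the following property. For each $\psi\in\mathcal C^l(\mathbb R^p)$ vanishing on $A$ and each $i$, there is a nondecreasing function $\omega$ with $\omega(0^+)=0$ such that*

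$$|\psi(\varphi_i(b))|\le\omega(|a-b|)\,|a-b|^l\qquad\text{whenever } a,b\in B_i,\ \varphi_i(a)\in A_i .$$

We shall also use the regularized distance from a nonempty closed set $K\subset\mathbb R^d$ [17, Chapter VI, §2]. This is a function $\rho$, smooth outside $K$, with

$$\operatorname{dist}(\cdot,K)\le\rho\le C\operatorname{dist}(\cdot,K),\qquad |D^l\rho|\le C_l\,\rho^{1-l}.$$

## 3. A geometric framework for networks of finite regularity

### 3.1. General assumptions

We keep the hypotheses of [1, Section 3.1], changing only the order of differentiability.

**Assumption 1.** The $M_i$ are connected manifolds without boundary, $\dim M_0=d$, and $M_\nu$ is a Riemannian manifold of dimension $m$.

**Assumption 2.** The map $\Lambda_i$ is a $\mathcal C^k$ embedding if $\dim M_{i-1}\le\dim M_i$, and a $\mathcal C^k$ submersion otherwise.

We call such a sequence a *$\mathcal C^k$ network*. The *pseudolength* $\ell(\gamma)$ of a curve in $M_0$ is the length of $\mathcal N\circ\gamma$, and $\delta(x,y)$ is the infimum of $\ell(\gamma)$ over the curves from $x$ to $y$. We write $\pi:M_0\to Z$ for the projection onto the associated metric space. Since $\delta$ is locally Lipschitz in charts, $\pi$ is continuous and $Z$ is $\sigma$-compact. Moreover $\mathcal N=\widetilde{\mathcal N}\circ\pi$ with $\widetilde{\mathcal N}:Z\to M_\nu$ a $1$-Lipschitz map.

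**Remark 1.** Every $f\in\mathcal C^k(\mathbb R^d,\mathbb R^m)$ is the map of the network $x\mapsto(x,f(x))\mapsto f(x)$. Its first layer is a linear inclusion followed by the diffeomorphism $(x,y)\mapsto(x,y+f(x))$, which does not act node by node.

### 3.2. Feedforward networks

Our main example satisfies the following more restrictive definition, modelled on [1, Section 3.2].

**Definition 2.** A $\mathcal C^k$ network is *feedforward* if every $M_i$ is a Euclidean space and every layer has components

$$\Lambda_i(x)_\alpha=F^{(i)}_\alpha\Big(\sum_\beta A^{(i)}_{\alpha\beta}x_\beta+b^{(i)}_\alpha\Big),$$

where $A^{(i)}$ has full rank and each $F^{(i)}_\alpha$ is an increasing $\mathcal C^k$ diffeomorphism of $\mathbb R$.

**Lemma 2.** *Suppose that the components of $f:\mathbb R^d\to\mathbb R^m$ are obtained from the coordinates by finitely many affine combinations, products and compositions with functions in $\mathcal C^k(\mathbb R)$. If the image of $f$ has interior points, then $f$ is the map of a feedforward $\mathcal C^k$ network.*

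*Proof.* Products are eliminated by $4ab=(a+b)^2-(a-b)^2$. Given $\phi\in\mathcal C^k(\mathbb R)$, choose a smooth $\psi$ with $\psi'\ge1+|\phi'|$. Then $\phi$ is the difference of the increasing diffeomorphisms $\phi+\psi$ and $\psi$. For each composition, add a layer which copies all previous nodes and appends two nodes with these activations. Its weight matrix contains an identity block, so it has full column rank. The last layer is affine, and it has rank $m$ because the image has interior points. ∎

**Example 1.** The function $x_1x_2$ on $\mathbb R^2$ is a smooth feedforward network. Its classes are the branches of the hyperbolas $x_1x_2=c\ne0$ and the union of the axes, so $Z$ consists of four half-lines with a common origin. It is not a manifold, but it has the expected dimension.

## 4. General results

In this section we only use that $\mathcal N$ is of class $\mathcal C^k$. The first lemma is Morse's argument, with the pseudodistance in place of the distance between outputs.

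**Lemma 3.** *Let $S\subset M_0$ be a $\mathcal C^k$ submanifold of dimension $p\ge1$, and let $A$ be the set where $D(\mathcal N|_S)=0$. Then $\mathcal H^{p/k}(\pi(A))=0$.*

*Proof.* By countable subadditivity we may replace $A$ with a small compact piece of it. Near this piece, $\mathcal N|_S$ agrees in charts with some $f\in\mathcal C^k(\mathbb R^p,\mathbb R^m)$, and the output metric is comparable with the Euclidean one. Apply Lemma 1 with $l=k-1$ to the entries of $Df$. If $a,b$ are close and $\varphi_i(a),\varphi_i(b)\in A_i$, integration along $\varphi_i([a,b])$ gives

$$\delta(\varphi_i(a),\varphi_i(b))\le C\,\omega(|a-b|)\,|a-b|^k .$$

Covering $B_i$ with $O(r^{-p})$ sets of diameter $r$, we cover $\pi(A_i)$ with $O(r^{-p})$ sets of diameter $o(r^k)$. Let $r\to0$. ∎

**Proposition 2.** *Let $S\subset M_0$ be a $\mathcal C^k$ submanifold of dimension $p$, and let $S_r$ be the set where $\mathcal N|_S$ has rank $r$. Then $\pi(S_r)$ is $\sigma$-compact, and*

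$$\dim\pi(S_r)\le\begin{cases} r-1+\lceil (p-r)/k\rceil,& r<\min\{p,m\},\\ r,& r=\min\{p,m\}.\end{cases}$$

*Proof.* The set $S_r$ is locally closed, hence $\sigma$-compact. Near each of its points there is a box of $\mathcal C^k$ coordinates $(t,y)\in\mathbb R^r\times\mathbb R^{p-r}$ in which $\mathcal N(t,y)=(t,h(t,y))$. There $S_r=\{D_yh=0\}$.

Let $A$ be a compact subset of $S_r$ in this box. The first $r$ components of $\widetilde{\mathcal N}$ map $\pi(A)$ continuously to $\mathbb R^r$, with fibers $\pi(A\cap\{t=t_0\})$. If $r=\min\{p,m\}$, each fiber has at most one point. Otherwise Lemma 3, applied to the slice $\{t=t_0\}$, and Proposition 1(4) bound its dimension by $\lceil(p-r)/k\rceil-1$. We conclude by Proposition 1(3) and 1(2). ∎

Note that the first bound is nondecreasing in $r$.

**Corollary 1.** *If $k\ge d$, then $\dim Z$ equals the maximal rank of $D\mathcal N$.*

*Proof.* Proposition 2 with $S=M_0$ gives one inequality. Through a point of rank $r$ there passes a closed $r$-dimensional disc on which $\mathcal N$, and hence $\pi$, is injective. This gives the other. ∎

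**Corollary 2.** *For every $c\in M_\nu$ we have $\dim\pi(\mathcal N^{-1}(c))\le\lceil d/k\rceil-1$. If $k\ge d$, every connected subset of a level set lies in one equivalence class.*

*Proof.* In the coordinates above, with $S=M_0$, the points of rank $r$ of $\mathcal N^{-1}(c)$ lie in a single slice. Their image under $\pi$ is at most one point or has zero $\mathcal H^{(d-r)/k}$ measure. Hence $\mathcal H^{d/k}(\pi(\mathcal N^{-1}(c)))=0$, and Proposition 1(4) applies. Finally, a connected set of dimension $0$ is a point. ∎

Proposition 2 is not sharp for $r=m-1$. To improve it we use that $h$ is then a scalar function. The next proof is a variant of the Stokes argument behind the tree theorems of [7, 8].

**Lemma 4.** *Let $h$ be a real $\mathcal C^1$ function near a closed cube $B\subset\mathbb R^p$. Suppose that $v:B\to\mathbb R$ satisfies*

$$|v(y)-v(y')|\le\int|(h\circ\gamma)'|$$

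*for every segment $\gamma$ in $B$ from $y$ to $y'$. Then $v$ is constant on every continuum $Y\subset\operatorname{int}B$ on which $h$ is constant.*

*Proof.* We may assume $h=0$ on $Y$. The function $v$ is Lipschitz. Wherever it is differentiable, $|\partial_ev|\le|\partial_eh|$ for all directions $e$, so $\mathrm dh\wedge\mathrm dv=0$ almost everywhere.

Let $\eta:\mathbb R\to I$ be smooth, equal to $1$ near $0$ and supported in $(-\varepsilon,\varepsilon)$. In the sense of distributions,

$$\mathrm d(\eta(h)\,\mathrm dv)=\eta'(h)\,\mathrm dh\wedge\mathrm dv=0 .$$

By the Poincaré lemma, $\eta(h)\,\mathrm dv=\mathrm dw$ for a Lipschitz function $w$. The difference $w-v$ is locally constant near $Y$, hence constant on $Y$.

Almost everywhere $|\partial_ew|\le\eta(h)|\partial_eh|$. Since the right side is continuous, this bound can be integrated along every segment. For $y,y'\in Y$ we get

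$$|v(y)-v(y')|=|w(y)-w(y')|\le\int_{\{|h\circ\gamma|<\varepsilon\}}|(h\circ\gamma)'| .$$

As $\varepsilon\to0$ the integral tends to $0$, because $(h\circ\gamma)'=0$ almost everywhere on $\{h\circ\gamma=0\}$. ∎

**Proposition 3.** *If $d\ge m\ge2$, every $\mathcal C^k$ network satisfies $\dim Z\le\Delta(d,m,k)$.*

*Proof.* Put

$$\Delta_1=m-2+\Big\lceil\frac{d-m}{k}\Big\rceil,\qquad \Delta_2=m-3+\Big\lceil\frac{d-m+2}{k}\Big\rceil .$$

For $k\ge2$ we have $\Delta_2\le\Delta_1$, while for $k=1$ we have $\Delta_1<\Delta_2=d-1$. Thus $\Delta=\max\{m,\Delta_1,\Delta_2\}$.

By Proposition 2, the points of rank at most $m-2$ project onto a $\sigma$-compact set of dimension at most $\Delta_2$. The remaining points are covered by countably many closed coordinate boxes $B$, near which $\mathcal N(t,y)=(t,h(t,y))$ with $t\in\mathbb R^{m-1}$ and $h$ scalar. Proposition 2, applied to hypersurfaces containing the faces of $B$, gives

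$$\dim\pi(\partial B)\le\max\{m,\Delta_1\}.$$

It remains to show that the $\sigma$-compact set $W=\pi(B)\setminus\pi(\partial B)$ has dimension at most $m$. By Proposition 1, it suffices to prove that a continuum $T\subset W$ on which $\widetilde{\mathcal N}$ is constant is a point.

The set $Y=B\cap\pi^{-1}(T)$ is a compact subset of $\operatorname{int}B$. Suppose that $x,x'\in Y$ are equivalent, and join them by curves whose pseudolengths tend to $0$. Since $\delta(x,\partial B)>0$, these curves eventually stay in $B$. A subsequence of their images converges in the Hausdorff distance to a continuum which contains $x,x'$ and lies in $B\cap\pi^{-1}(\pi(x))$. Thus $\pi:Y\to T$ is a closed surjection with connected fibers onto a connected space, and so $Y$ is connected.

Both $t$ and $h$ are constant on $Y$. Fix $x\in Y$ and apply Lemma 4 on the slice of $B$ containing $Y$, with $v$ a small positive multiple of $\delta(x,\cdot)$. It gives $\delta(x,\cdot)=0$ on $Y$, so $T$ is a point. ∎

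## 5. Applications to Neural Networks

We now show that neither Proposition 3 nor Corollary 2 can be improved.

### 5.1. A feedforward network with a large quotient

We first encode a cube by a Cantor set, whose points are kept apart by a scalar function. We then use one more input to insert a sequence of shortcuts, which reassemble the Cantor set into the cube. Each shortcut is surrounded by a wall, high enough to prevent any further collapse.

**Proposition 4.** *Let $m\ge2$, $j\ge1$ and $jk<d-m$. There is a feedforward $\mathcal C^k$ network from $\mathbb R^d$ to $\mathbb R^m$ whose quotient contains a bi-Lipschitz copy of $\mathbb R^{m-1}\times I^j$.*

*Proof.* Put $q=d-m$ and write the inputs as $(t,y,z)\in\mathbb R^{m-1}\times\mathbb R^q\times\mathbb R$.

*Step 1: the coding.* Since $q>jk$, there is an integer $N\ge2$ such that $\lambda=N^q$ and $L=2N^j-1$ satisfy $\lambda>L^k$. Divide $I$ into $L$ equal closed intervals, keep the odd-numbered ones, and iterate. This gives a Cantor set $H$. Each cube in the construction of $E=H^q$ has $N^{jq}=\lambda^j$ children. Matching them, at every generation, with the $\lambda^j$ cells of the regular subdivision of a $j$-dimensional cube defines a continuous surjection $u:E\to I^j$.

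On each gap of $H$ of length $L^{-n}$, let $h_0$ be a rescaled copy, of height $\lambda^{1-n}$, of a fixed nonnegative smooth bump supported inside the gap. Put $h_0=0$ elsewhere. Since $\sum_n\lambda^{-n}L^{nk}<\infty$, we have $h_0\in\mathcal C^k(\mathbb R)$. Set $h(y)=\sum_ih_0(y_i)$, and let $\delta_h$ be the pseudodistance induced by $h$ on $\mathbb R^q$.

If $c,c'\in E$ first lie in different cubes at generation $n$, then some coordinate of any curve joining them crosses a gap of length $L^{-n}$. Along the curve $h$ therefore rises from $0$ to at least $\lambda^{1-n}$. Hence

$$|u(c)-u(c')|_\infty\le\lambda^{1-n}\le\delta_h(c,c').$$

The functions $v_i(y)=\min_{c\in E}\{u_i(c)+\delta_h(c,y)\}$ thus define an extension $v:\mathbb R^q\to\mathbb R^j$ of $u$ with

$$|v(y)-v(y')|_\infty\le\delta_h(y,y')\le C|y-y'|.\tag{3}$$

*Step 2: the network.* Choose a dense sequence $(t_n,c_n,c_n')_{n\ge1}$ in $\mathbb R^{m-1}\times E\times E$, with the $t_n$ distinct. Put $a_n=|u(c_n)-u(c_n')|_\infty+1/n$. For $b_n$ large enough,

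$$w_n(y):=a_n+b_n|y-c_n|^2|y-c_n'|^2\ \ge\ |v(y)-u(c_n)|_\infty\qquad\text{for all }y.\tag{4}$$

Indeed, $a_n$ alone suffices near $c_n$ and $c_n'$, and the right side grows at most linearly.

Fix smooth functions $\alpha,\beta,\eta:[0,\infty)\to I$ such that:

- $\alpha$ is nonincreasing, equals $1$ on $[0,3]$ and vanishes on $[4,\infty)$;
- $\beta$ vanishes near $0$ and on $[3,\infty)$, is monotone on $[0,2]$ and on $[2,3]$, and $\beta(2)=1$;
- $\eta$ equals $1$ near $0$ and vanishes on $[1,\infty)$.

With $\zeta_n=|(t-t_n,\,z-10n)|$ and $e_1$ the first basis vector of $\mathbb R^{m-1}$, define

$$\tau=t+\sum_n\alpha(\zeta_n)(t_n-t),\qquad f=\Big(\tau+e_1\sum_n\beta(\zeta_n)w_n(y),\ \ \Big(1-\sum_n\eta(\zeta_n)\Big)h(y)\Big).$$

The terms of index $n$ vanish unless $z\in J_n=[10n-4,10n+4]$, so the sums can be removed as follows. Replace $t_n,c_n,c_n',a_n,b_n$ by smooth functions of $z$ taking these values on $J_n$. Replace $(z-10n)^2$ by a smooth function equal to it on each $J_n$ and at least $16$ elsewhere. Since $\alpha,\beta,\eta$ are smooth functions of the square of their argument, $f$ becomes a finite expression as in Lemma 2. Its image contains $\mathbb R^{m-1}\times I$, so it is a feedforward $\mathcal C^k$ network.

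We shall prove that, for $c,c'\in E$,

$$\max\Big\{|t-t'|,\tfrac12|u(c)-u(c')|_\infty\Big\}\le\delta\big((t,c,0),(t',c',0)\big)\le|t-t'|+4|u(c)-u(c')|_\infty .\tag{5}$$

This says that $\pi(t,c,0)\mapsto(t,u(c))$ is well defined and bi-Lipschitz onto $\mathbb R^{m-1}\times I^j$.

*Step 3: the upper bound.* For $c\in E$, we first join $(t_n,c,0)$ to $(t_n,c,10n-4)$ by a curve on which $f=(t_n,0)$. Keep $y=c$ and let $z$ increase. Outside $J_1,\dots,J_{n-1}$ keep $t=t_n$. For $z\in J_i$ with $i<n$, take $t=t_i+r\frac{t_n-t_i}{|t_n-t_i|}$, where $r>0$ solves

$$\Big(1-\alpha\big(\sqrt{r^2+(z-10i)^2}\,\big)\Big)\,r=|t_n-t_i| .$$

The left side grows from $0$ to $\infty$ and has positive derivative in $r$ wherever it is positive. So the solution is unique and smooth in $z$, and it gives $t=t_n$ at the ends of $J_i$. On this part of the curve $\tau=t_n$ and $\zeta_i>3$, hence $f=(t_n,0)$.

For $c\in\{c_n,c_n'\}$, the segment from $(t_n,c,10n-4)$ to $(t_n,c,10n)$ has pseudolength $2w_n(c)=2a_n$. Moreover $f(t_n,y,10n)=(t_n,0)$ for every $y$. Therefore

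$$\delta\big((t_n,c_n,0),(t_n,c_n',0)\big)\le4a_n .$$

Density and the continuity of $\delta$ give the upper bound in (5) for $t=t'$. Moving $t$ along a segment at $z=0$ gives the general case.

*Step 4: the lower bound.* Let $\operatorname{sh}(a,b)=\operatorname{sign}(a)\max\{|a|-b,0\}$ for $b\ge0$. This function is $1$-Lipschitz in each variable. We define $V:\mathbb R^d\to\mathbb R^j$ on three kinds of closed regions.

- Where all $\zeta_n\ge3$, we have $f=(\tau,h)$. Put $V=v(y)$.
- Where $2\le\zeta_n\le3$, we have $\tau=t_n$ and $f=(t_n+e_1\beta(\zeta_n)w_n,\,h)$. Put
$$V_i=u_i(c_n)+\operatorname{sh}\big(v_i(y)-u_i(c_n),\ \beta(\zeta_n)w_n(y)\big).$$
- Where $\zeta_n\le2$, we have $\tau=t_n$. Put $V=u(c_n)$.

The definitions agree at $\zeta_n=3$ because $\beta(3)=0$, and at $\zeta_n=2$ by (4). Hence $V$ is locally Lipschitz.

Given a curve $\gamma$, almost every time is a non-isolated point of the set of times spent in one of these regions. Taking difference quotients along that set and using (3), we find almost everywhere

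$$|(\tau\circ\gamma)'|\le|(f\circ\gamma)'|,\qquad |(V_i\circ\gamma)'|\le|(f_1\circ\gamma)'|+|(f_m\circ\gamma)'|\le2|(f\circ\gamma)'| .$$

At $(t,c,0)$ we have $\tau=t$ and $V=u(c)$. Integration gives the lower bound in (5). ∎

### 5.2. Level sets

The shortcuts above escape to infinity. We now place them all inside a compact level set. The set we need is described by the following lemma, proved in Appendix A. For $j=1$ it is essentially Whitney's arc [9].

**Lemma 5.** *Let $j\ge1$ and $jk<d$. There are $s>k$, a continuum $K\subset I^d$ of Nagata dimension at most one, and an $s$-Hölder surjection $u:K\to I^j$ with the following property. Suppose that a pseudodistance $\delta$ on $K$ satisfies $\delta(x,y)\le C|x-y|^s$ and vanishes between the ends of every curve contained in $K$. Then $\delta(x,y)\le C'|u(x)-u(y)|$ for some constant $C'$.*

The condition on the Nagata dimension is what allows two outputs to detect all $j$ components of $u$.

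**Lemma 6.** *Let $K\subset\mathbb R^d$ be a nonempty compact set of Nagata dimension at most one, and let $s>k$. There is $f\in\mathcal C^k(\mathbb R^d,\mathbb R^2)$ with $f^{-1}(0)=K$ whose pseudodistance satisfies, for $x,y\in K$:*

1. *$\delta(x,y)\le C|x-y|^s$;*
2. *$|u(x)-u(y)|\le C_u\,\delta(x,y)$ for every $s$-Hölder map $u:K\to\mathbb R^j$.*

*Proof. Step 1: the map.* For $r>0$ take the two families of Definition 1 at scale $10r$, and let $K^0$ and $K^1$ be their unions. By mollification there is a smooth $\chi_r:\mathbb R^d\to I$ with $|D^l\chi_r|\le C_lr^{-l}$, equal to $1$ within distance $r$ of $K^0$ and to $0$ beyond distance $3r$.

Let $Y$ be a connected set within distance $r$ of $K$. If $\chi_r>0$ on $Y$, then $Y$ is within $3r$ of $K^0$. If $\chi_r<1$ on $Y$, then $Y$ is within $r$ of $K^1$. In both cases connectedness confines $Y$ to the $4r$-neighbourhood of a single member of the family. Hence there is $c_1$, independent of $r$, such that

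$$\operatorname{diam}Y\ge c_1r\quad\Longrightarrow\quad\chi_r\text{ takes both values }0\text{ and }1\text{ on }Y.\tag{6}$$

Fix $0<\varepsilon\le1/8$ with $C_1c_1\varepsilon\le1/6$, and put $r_n=\varepsilon^n$ for $n\in\mathbb Z$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. With $\rho$ the regularized distance from $K$, define outside $K$

$$g=\sum_{n\in\mathbb Z}\big(\vartheta(\rho/r_n)-\vartheta(\rho/r_{n+1})\big)\chi_{r_n},\qquad f=(\rho^s,\ \rho^sg).$$

The term of index $n$ is supported where $r_{n+1}/4\le\rho\le r_n/2$. It follows that $0\le g\le1$ and $|D^lf|\le C\rho^{s-l}$ for $l\le k$. Since $s>k$, the extension of $f$ by zero on $K$ is of class $\mathcal C^k$. Integrating $|Df|$ along the segment $[x,y]$ proves statement 1.

*Step 2: curves of small pseudolength have small diameter.* We claim that there are $0<c<1$ and $R\ge1$ such that a curve starting at $x\notin K$, of pseudolength at most $c\rho(x)^s$, has diameter at most $R\rho(x)$.

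For small $c$, the quantities $\rho/\rho(x)-1$ and $g-g(x)$ are as small as we wish along the curve, uniformly in $x$. In particular we may assume $\rho(x)/2\le\rho\le2\rho(x)$. Choose $n$ with $r_{n+1}/8<\rho(x)\le r_n/8$. Along the curve $r_{n+2}/2\le\rho\le r_n/4$, so

$$g=(1-\mu)\chi_{r_n}+\mu\,\chi_{r_{n+1}},\qquad\mu=\vartheta(\rho/r_{n+1}).$$

Let $\mu_0=\mu(x)$. As $\mu$ is a uniformly Lipschitz function of $\log\rho$, we can fix $c$ so that $g_0=(1-\mu_0)\chi_{r_n}+\mu_0\chi_{r_{n+1}}$ oscillates by less than $1/6$ on the curve. Suppose that the curve has diameter at least $c_1r_n$.

- If $\mu_0\le1/3$, then (6) at scale $r_n$ shows that $g_0$ oscillates by at least $1-2\mu_0\ge1/3$.
- If $\mu_0>1/3$, then $\rho(x)<r_{n+1}/2$, so the curve is within $r_{n+1}$ of $K$. On a subarc of diameter $c_1r_{n+1}$, the function $\chi_{r_{n+1}}$ oscillates by $1$ and $\chi_{r_n}$ by at most $C_1c_1\varepsilon\le1/6$. So $g_0$ oscillates by at least $1/6$.

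Both cases are impossible, and the claim follows with $R=\max\{1,8c_1/\varepsilon\}$.

*Step 3: statement 2.* For $p\in\mathbb R^d$, let $\bar u(p)$ be the value of $u$ at a chosen nearest point of $K$. Then

$$\rho(p)\le r,\ \ |p-p'|\le r\quad\Longrightarrow\quad|\bar u(p)-\bar u(p')|\le Cr^s,\tag{7}$$

because the two nearest points are at most $4r$ apart.

Let $\gamma:[0,T]\to\mathbb R^d$ join $x$ to $y$ with speed at most $1$, and fix $\sigma>0$. Starting from $t_0=0$, define times $t_i$ until $T$ is reached. Write $\rho_i=\rho(\gamma(t_i))$. If $\rho_i\le\sigma$, put $t_{i+1}=\min\{t_i+\sigma,T\}$. Otherwise let $t_{i+1}$ be the first time at which the pseudolength travelled since $t_i$ equals $c\rho_i^s$. This time exists because $f_1$ must still fall from $\rho_i^s$ to $0$.

There are at most $T/\sigma+1$ steps of the first kind and at most $\ell(\gamma)/(c\sigma^s)$ of the second. Apply (7) with $r=\sigma$ to the former and, by Step 2, with $r=R\rho_i$ to the latter. Summing,

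$$|u(x)-u(y)|\le C(T/\sigma+1)\sigma^s+CR^sc^{-1}\ell(\gamma).$$

Since $s>1$, the first term vanishes as $\sigma\to0$. Taking the infimum over $\gamma$ ends the proof. ∎

**Proposition 5.** *Let $j\ge1$ and $jk<d$. There is a $\mathcal C^k$ network from $\mathbb R^d$ to $\mathbb R^2$ such that $K=\mathcal N^{-1}(0)$ is compact and connected, and $\pi(K)$ is bi-Lipschitz equivalent to $I^j$.*

*Proof.* Apply Lemma 6 to the set of Lemma 5, and use Remark 1. Curves in $K$ have zero pseudolength, so the two lemmas show that $\delta(x,y)$ is comparable with $|u(x)-u(y)|$ on $K$. ∎

### 5.3. The sharp thresholds

We can now collect our results.

**Proposition 6.** *Let $d\ge m\ge2$ and $k\ge1$. Among $\mathcal C^k$ networks with input dimension $d$ and output dimension $m$:*

1. *The maximum of $\dim Z$ is the number $\Delta(d,m,k)$ in (2). For $k\ge2$ it is attained by a feedforward network.*
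2. *The maximum of $\dim\pi(\mathcal N^{-1}(c))$ is $\lceil d/k\rceil-1$.*
3. *Connected components of level sets are always contained in equivalence classes if and only if $k\ge d$.*

*Proof.* The upper bounds are Proposition 3 and Corollary 2. A linear projection has $\dim Z=m$. If $k\ge2$ and $\Delta>m$, Proposition 4 with $j=\lceil(d-m)/k\rceil-1$ gives dimension at least $m-1+j=\Delta$.

If $k=1$, take the map $f$ of Proposition 5 on $\mathbb R^{d-m+2}$, with $j=d-m+1$. Put $\mathcal N(t,x)=(t,f(x))$ for $t\in\mathbb R^{m-2}$. Its pseudodistance lies between the maximum and the sum of $|t-t'|$ and the pseudodistance of $f$. So its quotient contains a copy of $\mathbb R^{m-2}\times I^j$, of dimension $d-1$.

For statements 2 and 3 with $k<d$, use Proposition 5 with $j=\lceil d/k\rceil-1$ and append $m-2$ zero outputs. ∎

**Remark 2.** The upper estimates for $\delta$ in Proposition 5 use only curves in $I^d$, so the result also holds on a bounded open box containing $I^d$. For any $k$, the product construction above then reaches the dimension $\Delta_2$ whenever $\Delta_2>m$. Since $\Delta_2\ge\Delta_1-1$, requiring $\mathcal N$ to be $\mathcal C^k$ up to the boundary of a bounded box lowers the maximum by at most one.

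## 6. Conclusions

The dimension bound of [1] and the containment of connected level sets in equivalence classes survive critical points, provided that the network is regular enough. They hold for all smooth activation functions, including sigmoid and softplus. For finite $k\ge2$, the first holds in general exactly when $d\le m+2k$, and the second exactly when $d\le k$. Already a feedforward $\mathcal C^2$ network with seven inputs and two outputs can have a three-dimensional quotient. Hence the $\mathcal C^1$ theory of [3] cannot dispense with its submersion hypothesis, even if one gives up the manifold structure and keeps only the dimension count.

Two refinements remain open. On bounded boxes we have determined the largest dimension only up to one unit. Moreover, Proposition 5 uses a layer which does not act node by node. We do not know whether feedforward networks attain the bounds for level sets, or the value $d-1$ for $k=1$, where Proposition 4 gives $d-2$.

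## Appendix A. A continuum encoding a cube

We prove Lemma 5. We again encode $I^j$ by a Cantor set, and we join by bundles of arcs the pieces which encode adjacent cells.

**The cubes.** Choose $N$ so large that $\lambda=N^d$ and $L=2N^j+1$ satisfy $\lambda>L^k$, and define $s>k$ by $L^s=\lambda$. Divide $Q=I^d$ into $L^d$ equal cubes, indexed by $\{1,\dots,L\}^d$. Exactly $\lambda^j$ of them have all indices even. Write these as $S_aQ$, with $a\in\{0,\dots,\lambda-1\}^j$ and $S_a$ a homothety of ratio $1/L$. They are at distance at least $1/L$ from each other and from $\partial Q$.

Put $T_a(p)=(a+p)/\lambda$ on $I^j$. For a word $w$ of length $|w|$, let $S_w$ and $T_w$ be the corresponding compositions. On the Cantor set $E=\bigcap_n\bigcup_{|w|=n}S_wQ$ there is a continuous surjection $u:E\to I^j$ with $u\circ S_a=T_a\circ u$.

Since $\lambda^{j-1}\le N^{j(d-1)}$, we can repeat this in $\hat Q=I^{d-1}$, with the same $L$ and with $\lambda^{j-1}$ of the even cubes. We obtain maps $\hat S_b,\hat T_b$ for $b\in\{0,\dots,\lambda-1\}^{j-1}$, a compact set $\hat E$, and a surjection $\hat u:\hat E\to I^{j-1}$ with $\hat u\circ\hat S_b=\hat T_b\circ\hat u$. The separation of the cubes makes $\hat u$ an $s$-Hölder map. For $j=1$ the set $\hat E$ is a point.

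**The tubes.** Choose homotheties $\kappa_1,\dots,\kappa_j$ of positive ratio mapping $\hat Q$ onto disjoint cubes in its interior. For $e\in\{0,1\}$ put $P_i^e(\xi)=(\kappa_i(\xi),e)$, a point of the bottom or top face of $Q$. Let $[b,l]_i$ denote the vector $b$ with the entry $l$ inserted in position $i$.

For each $i$, each $b$ and each $l\in\{0,\dots,\lambda\}$, choose a smooth embedding

$$\Theta_{i,b,l}:\hat Q\times I\to\Omega:=Q\setminus\bigcup_a\operatorname{int}S_aQ$$

with the following ends:

| | $\Theta_{i,b,l}(\cdot,0)$ | $\Theta_{i,b,l}(\cdot,1)$ |
|---|---|---|
| $l=0$ | $P_i^0\circ\hat S_b$ | $S_{[b,0]_i}\circ P_i^0$ |
| $0<l<\lambda$ | $S_{[b,l-1]_i}\circ P_i^1$ | $S_{[b,l]_i}\circ P_i^0$ |
| $l=\lambda$ | $S_{[b,\lambda-1]_i}\circ P_i^1$ | $P_i^1\circ\hat S_b$ |

We require these finitely many tubes to be disjoint, to meet $\partial\Omega$ only in their ends, and to run vertically upwards near both ends.

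Such tubes exist. The prescribed ends are disjoint, so we can attach to them short disjoint funnels, vertical at first and then narrowing. We join the narrow ends by disjoint smooth arcs. For $d\ge3$ this is possible by general position. For $d=2$ we have $j=1$, and the arcs are drawn consecutively, the complement staying connected until the last one. Finally we thicken the arcs slightly. The frames at the two ends have the same orientation, so they can be matched.

**The set and the map.** Put

$$G=\bigcup_{i,b,l}\Theta_{i,b,l}(\hat E\times I),\qquad K=E\cup\bigcup_wS_wG,$$

the empty word included. The set $K$ is compact. Call *strands* the arcs $S_w\Theta_{i,b,l}(\{\xi\}\times I)$ with $\xi\in\hat E$. On $G$ define

$$u(\Theta_{i,b,l}(\xi,\cdot))=[\hat T_b\hat u(\xi),\,l/\lambda]_i .$$

The table gives $u(P_i^e\xi)=[\hat u(\xi),e]_i$ and $u(S_aP_i^e\xi)=T_a[\hat u(\xi),e]_i$. The sets $S_wG$ miss $E$, and distinct ones meet only at points of the form $S_{w}P_i^e\xi$. Hence the rule $u\circ S_w=T_w\circ u$ defines $u$ consistently on $K$, and $u$ is constant on strands.

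**The Hölder estimate.** The compact set $G'=G\cup\bigcup_aS_aG$ is a finite union of bi-Lipschitz copies of $\hat E\times I$, on each of which $u$ is $s$-Hölder. These meet only along the sets $S_aP_i^e(\hat E)$. Near such a set, $G'$ consists of vertical segments through its points, and $u$ is constant on them. So $u$ is locally $s$-Hölder on $G'$, hence $s$-Hölder by compactness.

If $x,y\in K$ do not lie in a common $S_aQ$, then either both lie in $G'$ or $|x-y|\ge L^{-2}$. The estimate holds in both cases. Any other pair of distinct points reduces to this one by rescaling the smallest cube $S_wQ$ containing it, because $L^s=\lambda$.

**The Nagata dimension.** At every scale $r$, the set $\hat E$ splits into pieces of diameter $O(r)$ more than $r$ apart. Multiplying them by alternate intervals of length $2r$ shows that $\hat E\times I$ has Nagata dimension at most one. The same then holds for $G$, and for all the $S_wG$ with the same constant.

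For $e\in\{0,1\}$, let $K_e$ be the union of $E$ and of the $S_wG$ with $|w|\equiv e\pmod 2$. Scales $r\ge1/L$ are trivial. For $r<1/L$ choose $n\equiv e$ with $r<L^{-n}\le L^2r$. Then $K_e$ is covered by the cubes $S_wQ$ with $|w|=n$, and by the sets $S_wG$ with $|w|\le n-2$ and $|w|\equiv e$.

Any two of these sets are at distance at least $L^{-n}$. For words of equal length this follows from the separation of the cubes. Otherwise it holds because $S_wG$ is at distance at least $L^{-|w|-2}$ from every cube of generation $|w|+2$. Covering each $S_wG$ separately, and adding the cubes to the first family, verifies Definition 1 for $K_e$. Hence it holds for $K=K_0\cup K_1$.

**Chains of strands.** By the table, a strand leads from $P_i^e(\hat S_b\xi)$ to $S_aP_i^e(\xi)$, where $a=[b,e(\lambda-1)]_i$. Iterating this observation gives two facts.

(a) *Every point of $K\setminus E$ is joined to a point of $E$ by a convergent chain of strands.* Indeed, every strand has an end of the form $S_wP_i^e(\xi)$, from which the iteration runs through nested cubes.

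(b) *If $|w|=|w'|$ and the cells $T_wI^j$, $T_{w'}I^j$ share a face of codimension one, then a finite chain of strands joins $S_wQ$ to $S_{w'}Q$.* Indeed, up to exchanging the two words,

$$w=w_0\,[b,l-1]_i\,[b_1,\lambda-1]_i\cdots[b_p,\lambda-1]_i,\qquad w'=w_0\,[b,l]_i\,[b_1,0]_i\cdots[b_p,0]_i .$$

Take $\xi\in\hat S_{b_1}\cdots\hat S_{b_p}\hat E$, and prolong the strand $S_{w_0}\Theta_{i,b,l}(\{\xi\}\times I)$ by $p$ steps at each end.

By (a) and (b), the compact sets $K\cup\bigcup_{|w|=n}S_wQ$ are connected. They decrease to $K$, so $K$ is a continuum.

Finally, let $\delta$ be as in the statement. By (a) and continuity, every point of $K$ is at pseudodistance zero from a point of $E$ with the same value of $u$. So it suffices to consider $x,y\in E$. If $|u(x)-u(y)|_\infty<\lambda^{-n}$, their cells of generation $n$ have indices differing by at most one in each coordinate. They are therefore linked by at most $j$ face crossings. By (b) we can pass from $x$ to $y$ using strands and at most $j+1$ jumps, each between two points of $K$ in one cube of generation $n$. Hence

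$$\delta(x,y)\le C(j+1)\big(\sqrt d\,L^{-n}\big)^s=C''\lambda^{-n}.$$

Since $\delta$ is bounded on $K$, this gives $\delta(x,y)\le C'|u(x)-u(y)|$. ∎
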